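# Local Maxima of the Logit Quantal Stackelberg Criterion in Random Gaussian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader facing a quantal-responding follower maximizes a non-concave criterion whose global maximum is the *Quantal Stackelberg Equilibrium* (QSE). Algorithms for QSE are tested on random games, where gradient ascent often stalls, but the number of local maxima in such games appears not to have been studied. We determine it for large $m\times n$ games with standard Gaussian payoffs, a logit follower with fixed parameter $\lambda$, and $n$ polynomially related to $m$. With high probability, (1) there is exactly one local maximum if the players' payoffs have a fixed negative correlation, exactly $m$ if they have a fixed positive correlation, and $m^{2\lambda^2+o(1)}$ if they are independent. In the independent case, (2) the QSE is pure, while almost all local maxima earn only a fraction $e^{-\lambda^2/2}+o(1)$ of its value, and (3) for $n\ge m$, the number of evaluations of the criterion and its gradient needed to identify the QSE is $m^{1-e^{-\lambda^2}+o(1)}$.

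## 1 Introduction

Quantal response [McKelvey and Palfrey, 1995] models an opponent who favors good actions without always choosing the best one. Optimal commitment against such an opponent was studied in security games [Yang *et al.*, 2012] and then in normal-form games, where Černý *et al.* [2020] gave a Dinkelbach-type algorithm for QSE. They conjectured that a suitable zero-sum game and quantal function can produce linearly many local maxima. They also observed that, on random games with a logit follower, twenty restarts of gradient ascent did not suffice. Milec *et al.* [2021] gave a small example with several local maxima and proved NP-hardness in extensive-form games. These results leave a basic question open: *how many local maxima does a typical game have, and how good are they?*

We answer it for Gaussian payoffs and a fixed logit parameter $\lambda$, when the numbers of actions grow and remain polynomially related. Random zero-sum games have no suboptimal local maximum at all. Positively correlated games have one local maximum for each of the leader's $m$ actions. With independent payoffs the count is $m^{2\lambda^2+o(1)}$, which is superlinear when $\lambda>1/\sqrt2$. In that case we also find the exponent for each fixed support size, the values of the QSE and of a typical local maximum, and a lower bound for all first-order methods that is tight for $n\ge m$.

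The closest earlier work concerns random quadratic forms on the simplex. It bounds the supports of their local and global optima [Kingman, 1988; Pittel, 2018; Chen and Pittel, 2021] and studies when the optimum is a vertex [Chen, 2026]. Counting by the Kac–Rice formula is established for spherical spin glasses [Auffinger and Ben Arous, 2013], and a related integral formula gives the expected number of Nash equilibria [McLennan and Berg, 2005]. The QSE criterion is neither quadratic nor Gaussian, and its local maxima lie on faces of all fixed dimensions. We control all faces together through a cancellation in the trace of the logit Hessian, and match the resulting bound with high probability.

## 2 Background

The leader has $m$ actions and payoff matrix $A$. The follower has $n$ actions and payoff matrix $B$. Their rows are $A_i$ and $B_i$. We write $\Delta$ for the leader's simplex and $e_i$ for its vertices. For a set $S$ of actions, $\Delta_S$ is the corresponding face and $x_S$ is the uniform strategy on $S$. The Euclidean norm is $|\cdot|$.

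**Definition 1.** *For $x\in\mathbb R^m$ let $z=A^Tx$ and $y=B^Tx$. The* logit response *with parameter $\lambda>0$ and the* criterion *are*
$$p_j=\frac{e^{\lambda y_j}}{\sum_{j'}e^{\lambda y_{j'}}},\qquad F(x)=z\cdot p .$$
*A QSE is a maximizer of $F$ on $\Delta$. Local maxima are taken relative to $\Delta$.*

Let $\mu=x\cdot\nabla F(x)$. Every local maximum is *stationary*: $\partial_iF\le\mu$ for all $i$, with equality on the support. To describe the derivatives, put
$$J=\operatorname{diag}(p)-pp^T,\quad w=\lambda Jz,\quad u=p+\lambda Jy,\quad s^2=|p|^2+|w|^2,\quad T=\mu/s .$$

**Observation 1.** *We have $\nabla F=Ap+Bw$ and $\mu=z\cdot u$. The second derivative $D^2F[v,v]$ is the quadratic form of*
$$M=\lambda\begin{pmatrix}0&J\\ J&\operatorname{diag}(w)-wp^T-pw^T\end{pmatrix}$$
*evaluated at $(A^Tv,B^Tv)$. Moreover, $|\operatorname{tr}M|\le2\lambda s$ and $\|M\|_F\le3\lambda s$.*

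*Proof.* The formulas follow by differentiation, using $\sum_jw_j=0$. That identity also gives $\operatorname{tr}M=-2\lambda\,p\cdot w$. Since $0\preceq J\preceq\operatorname{diag}(p)$ and $|p|\le1$, we have $\|M\|_F^2\le\lambda^2(2|p|^2+9|w|^2)$. □

### Random Games

**Definition 2.** *In a* random game with correlation *$\rho\in[-1,1]$, the pairs $(A_{ij},B_{ij})$ are independent centered Gaussian vectors with unit variances and correlation $\rho$.*

The case $\rho=-1$ is zero-sum. **Throughout, $\lambda$, $\rho$ and $\delta\in(0,1]$ are fixed, $m\to\infty$, and $m^\delta\le n\le m^{1/\delta}$.** "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ may depend on the fixed parameters. We use standard forms of the Hoeffding, Bernstein and Dudley inequalities and of Maurey's sampling argument [Vershynin, 2018].

Let $\Phi$ be the standard normal distribution function, and set
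$$\beta=\lambda^2,\qquad \ell=\sqrt{2\ln m},\qquad \varepsilon=n^{-1/2}e^{(\ln m)^{2/3}},\qquad q=|x|^2 .$$
Note that $e^{O(\ell)}=m^{o(1)}$. Three functions appear repeatedly:
$$a(t)=1+\beta t,\qquad b(t)=a(t)^2+\beta t,\qquad \Gamma(t)=\frac{\beta(2+\beta t)}{1+3\beta t+\beta^2t^2}.$$
They satisfy $t\Gamma(t)=1-a(t)/b(t)$. The function $\Gamma$ is strictly decreasing, and $\Gamma(0)=2\lambda^2$.

**Example 1.** *Take $\lambda=1$, $\rho=0$ and $n=m$. Up to factors $m^{o(1)}$, our results give $m^{3/5}$ pure local maxima, $m^{10/11}$ with two actions, $m^{21/19}$ with three, and $m^2$ in total. Almost all earn about 61% of the QSE value. Identifying the QSE takes about $m^{0.63}$ gradient evaluations.*

## 3 Properties of the Criterion in Random Games

The criterion is a ratio of averages over columns. We first show that such averages concentrate uniformly, which settles the case $\rho\ne0$. This follows the approach to empirical risk landscapes of Mei *et al.* [2018].

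**Proposition 2.** *Let $f$ be a fixed product of a polynomial and the exponential of a linear form. Let $K=K(m)$ be an integer with $\sqrt n\le K\le n^{0.9}$. Each of the following holds w.h.p.*

*(a) For all $x^1,\dots,x^d\in\Delta$, the average over $j$ of $f(z_j(x^1),y_j(x^1),\dots,z_j(x^d),y_j(x^d))$ is within $\varepsilon$ of its expectation.*

*(b) For all $x\ge0$ with $\sum_i x_i\le1$ and all $K$-sparse unit vectors $v,v'$, the average of $f(z_j,y_j)\chi_j\chi'_j$ is within $\varepsilon\sqrt K$ of its expectation. Here $\chi\in\{\mathbf 1,A^Tv,B^Tv\}$ and $\chi'\in\{\mathbf 1,A^Tv',B^Tv'\}$.*

*Proof.* For large $C$, w.h.p. all payoffs lie in $[-C\ell,C\ell]$. On this event, clipping the arguments of $f$ to that interval leaves the averages unchanged. It changes the expectations by $O(1/n)$. We may therefore assume that $f$ is bounded and Lipschitz with constant $e^{O(\ell)}$.

(a) The contraction inequality of Maurer [2016] states that, for independent random signs $\xi$ and vector-valued functions $\psi_j$,
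$$\mathbb E\sup_x\sum_j\xi_jf(\psi_j(x))\le\sqrt2\,\mathrm{Lip}(f)\,\mathbb E\sup_x\sum_{j,l}\xi_{jl}\psi_{jl}(x).$$
Here the sum on the right is linear in $x^1,\dots,x^d$. It is maximized at vertices, so its expected supremum is $O(\ell\sqrt n)$. By symmetrization, the expected largest deviation is at most $e^{O(\ell)}/\sqrt n=o(\varepsilon)$.

(b) For fixed $x,v,v'$, Bernstein's inequality bounds the deviation by $e^{O(\ell)}\sqrt{K/n}$, except with probability $m^{-10K}$. Take a union bound over the at most $(m+1)^K$ points $x$ whose coordinates are multiples of $1/K$, the supports of $v,v'$, and $1/4$-nets on those supports. Linearity in $v$ and in $v'$ extends the bound to all sparse unit vectors.

For general $x$, sample $K$ rows according to $x$, assigning leftover probability to a zero row. This yields a grid point $x'$ with $|x-x'|=O(K^{-1/2})$ at which every $y_j$ and $z_j$ changes by $O(\ell^2K^{-1/2})$. The average of $|\chi_j\chi_j'|$ is bounded, by Cauchy–Schwarz and the case $f=1$. Passing from $x$ to $x'$ thus changes both the average and its expectation by at most $e^{O(\ell)}K^{-1/2}\le e^{O(\ell)}\sqrt{K/n}$. □

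**Observation 3.** *W.h.p., uniformly over $x\in\Delta$ and actions $i,i'$,*
$$\partial_iF=2\rho\lambda x_i+O(\varepsilon),\qquad \partial_i\partial_{i'}F=2\rho\lambda\,1_{i=i'}+O(\varepsilon).\tag{1}$$
*For $x,v,v'$ as in Proposition 2(b),*
$$D^2F(x)[v,v']=2\rho\lambda\,v\cdot v'+O(\varepsilon\sqrt K).\tag{2}$$
*For $x,x'\in\Delta$ with $t=x\cdot x'$, and primes denoting evaluation at $x'$, up to errors $O(\varepsilon)$,*
$$\begin{gathered}n\,p\cdot p'=e^{\beta t},\qquad n\,p\cdot u'=e^{\beta t}a(t),\qquad n\,u\cdot u'=e^{\beta t}b(t),\\ y\cdot p=\lambda q,\qquad y\cdot u=2\lambda q.\end{gathered}\tag{3}$$
*If $\rho=0$, then also*
$$ns^2=e^{\beta q}a(q)+O(\varepsilon).\tag{4}$$

*Proof.* Each quantity is a rational function of averages covered by Proposition 2, since $A_{ij}=z_j(e_i)$ and $B_{ij}=y_j(e_i)$. The denominators are products of averages of $e^{\lambda y_j}$, whose expectations are at least one. We may therefore replace averages by expectations.

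This replaces $F$ by $\mathbb E[z_je^{\lambda y_j}]/\mathbb E[e^{\lambda y_j}]=\rho\lambda|x|^2$, giving (1) and (2). It replaces $np_j$ by $e^{\lambda y_j-\beta q/2}$. Such an exponential weight shifts the mean of a Gaussian vector and preserves its covariance. Under it, $y_j$ has mean $\lambda q$. Since $u_j=p_j(1+\lambda(y_j-y\cdot p))$, the second line of (3) follows.

The weight $n^2p_jp'_j$ has total mass $e^{\beta t}$. After normalization, $1+\lambda(y_j-\lambda q)$ and $1+\lambda(y'_j-\lambda q')$ have means $a(t)$ and covariance $\beta t$. This gives the first line of (3). Finally, $w_j=\lambda p_j(z_j-F)$, so for $\rho=0$ we have $n|w|^2=\beta qe^{\beta q}+O(\varepsilon)$. □

Let $r=A\mathbf 1/\sqrt n=\sqrt n\,\nabla F(0)$. Its coordinates are independent standard Gaussians.

**Proposition 4.** *If $\rho>0$, then w.h.p. the local maxima are exactly the $m$ pure strategies. If $\rho<0$, then w.h.p. there is exactly one stationary point, the QSE.*

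*Proof.* Let $\rho>0$. By (1), $F$ is strictly convex along each $e_i-e_{i'}$, so no mixed strategy is a local maximum. At $e_i$ we have $\partial_iF>\partial_{i'}F$ for all $i'\ne i$, so every vertex is one.

Let $\rho<0$ and let $x$ be stationary. Some coordinate of $x$ is at most $1/m$. Comparing derivatives in (1) shows that all coordinates are at most $1/m+O(\varepsilon)$, so $|x|\le m^{-c}$.

Put $K=\lceil n^{0.6}\rceil$ and $K_1=\lceil n^{0.8}\rceil$. Split $x$ into blocks of $K$ coordinates in decreasing order. The norms of the blocks sum to at most $|x|+K^{-1/2}$. Integrating (2) from $0$ to $x$ gives, for every set $I$ of $K$ actions,
$$\sqrt n\,\nabla F(x)\cdot x_I=r\cdot x_I+O\big(\sqrt n/K+\sqrt n\,\varepsilon(|x|+K^{-1/2})\big)=r\cdot x_I+o(1).$$

Suppose the support of $x$ has at least $2K_1$ actions. Let $I$ index the $K$ largest coordinates of $r$. Let $I'$ consist of $K$ support actions outside the $K_1$ largest. Stationarity gives $\nabla F\cdot x_{I'}\ge\nabla F\cdot x_I$. Hence the $K$-th and $K_1$-th largest coordinates of $r$ differ by $o(1)$.

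W.h.p. they differ by at least one. Indeed, choose $t\in(0,\ell)$ with $m(1-\Phi(t))=K_1/2$. Then $m(1-\Phi(t+1))\ge K_1e^{-O(\ell)}\gg K$. So w.h.p. fewer than $K_1$ coordinates exceed $t$, and at least $K$ exceed $t+1$.

The difference $v=x'-x$ of two stationary points is therefore $4K_1$-sparse. If $v\ne0$, then (2) with sparsity $4K_1$ gives $v\cdot(\nabla F(x')-\nabla F(x))<0$. Stationarity makes this quantity nonnegative, so $v=0$. □

## 4 Kac–Rice Formulation of the Count

From now on $\rho=0$. The leading terms in (1) vanish, and the local maxima are created by fluctuations. This section reduces bounding their number to an optimization in four variables.

Let $f_1=p/|p|$. Choose a unit vector $f_2\perp f_1$, depending only on $y$, such that $u\in\operatorname{span}(f_1,f_2)$ and $u\cdot f_2\ge0$. Set
$$\sigma=\frac{(z\cdot f_1,\ z\cdot f_2)}{\ell},\qquad \tau=\frac{a(q)\sigma_1+\sqrt{\beta q}\,\sigma_2}{\sqrt{a(q)}} .$$
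Call $x$ *regular* if (3) with $x'=x$ and (4) hold at $x$, with the constants of Observation 3. This depends only on $(q,y,z)$. For regular $x$, the coordinates of $\sqrt n\,u$ in the basis $f_1,f_2$ are $e^{\beta q/2}(a(q),\sqrt{\beta q})+O(\sqrt\varepsilon)$. Consequently,
$$\sqrt nF/\ell=e^{\beta q/2}\sigma_1(1+O(\varepsilon)),\qquad T/\ell=\tau+O(\sqrt\varepsilon\,|\sigma|).\tag{5}$$

The *type* of a strategy with support size $k$ is $(k,q,\sigma)$. Its *exponent* is
$$\Lambda=\frac{\tau^2-|\sigma|^2}{q}-k(\tau^2-1)_+ .$$
Cauchy–Schwarz gives $|\sigma|^2\ge\tau^2a(q)/b(q)$. Since $\Gamma(q)<1/q\le k$,
$$\Lambda\le\tau^2\Gamma(q)-k(\tau^2-1)_+\le\Gamma(q).\tag{6}$$

We use the following form of the Kac–Rice formula. Let $\Psi(x,\omega)\in\mathbb R^d$ be smooth, where $x$ ranges over an open subset of $\mathbb R^d$ and $\omega$ is a standard Gaussian vector. Suppose each $\Psi(x,\cdot)$ is a submersion. Then for every Borel $h\ge0$,
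$$\mathbb E\sum_{x:\Psi=0}h(x,\omega)=\int\mathbb E\big[h\,|\det D_x\Psi|\,\delta_0(\Psi)\big]\,dx.\tag{7}$$
The inner expression is the integral over $\{\omega:\Psi(x,\omega)=0\}$ against the Gaussian density divided by the normal Jacobian. It may be computed in any coordinates. Formula (7) follows from Sard's theorem and the coarea formula on $\{\Psi=0\}$ [Blum *et al.*, 1998, Section 13.2]. It does not require $\Psi$ to be Gaussian.

**Proposition 5.** *Let $\rho=0$. Fix $\eta\in(0,1)$ and a Borel set $\mathcal R$ of types. Let $\Lambda^*$ be the supremum of $\Lambda$ over types in $\mathcal R$ with $1/k\le q\le1$, $|\sigma|\le2$ and $\tau\ge1-\eta$. W.h.p., at most $m^{\max(\Lambda^*,-1)+o(1)}$ local maxima have their type in $\mathcal R$. In particular, there are none if $\Lambda^*<0$.*

*Proof.* By Observation 3, it suffices to count regular local maxima at which $|D^2F[v,v]|\le Ck\varepsilon$ for all unit vectors $v$ on the support. Constants in this proof are independent of $k$.

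Fix a support $S$ of size $k\ge2$ and a point $x$ in the relative interior of $\Delta_S$. Let $X=(A_S,B_S)$ be the $k\times2n$ matrix of payoffs in these rows. Condition on $X^Tx=(z,y)$. This fixes $M$, $s$, $T$ and the unit vector $g=(p,w)/s$.

*First-order conditions.* The gradient on $S$ is $sXg=\mu x/q+s\zeta$, where $\zeta$ is a standard Gaussian vector in $x^\perp\subset\mathbb R^S$. Let $\Psi$ be the projection of this gradient onto $\mathbf 1^\perp$. Projection from $x^\perp$ onto $\mathbf 1^\perp$ has determinant $(kq)^{-1/2}$, so $\Psi$ is a submersion. It vanishes exactly when $\zeta=T(\mathbf 1-x/q)$. Its conditional density at zero is therefore
$$\sqrt{kq}\,(2\pi s^2)^{-(k-1)/2}e^{-T^2(k-1/q)/2}.$$
Given $X$, the derivatives outside $S$ are independent $N(0,s^2)$ variables. They are all at most $\mu$ with probability $\Phi(T)^{m-k}$.

*Second-order conditions.* Choose an orthonormal basis $v_0,\dots,v_{k-2}$ of $\mathbf 1^\perp$ with $v_l\perp x$ for $l\ge1$. At a local maximum the Hessian on the face is negative semidefinite. Hadamard's inequality then bounds its absolute determinant by $\prod_l|D^2F[v_l,v_l]|$.

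Condition also on $\zeta=T(\mathbf 1-x/q)$. For $l\ge1$ we have $v_l\cdot\zeta=0$, so the vectors $X^Tv_l$ are independent standard Gaussians in $g^\perp$. By Observation 1,
$$\mathbb E\,|D^2F[v_l,v_l]|\le|\operatorname{tr}M-g^TMg|+\sqrt2\|M\|_F\le10\lambda s .$$
The determinant thus contributes at most $Ck\varepsilon(10\lambda s)^{k-2}$ to (7). Also $\varepsilon/s\le m^{o(1)}$, because $s\ge|p|\ge n^{-1/2}$.

There are at most $m^k/k!$ faces, each of volume $\sqrt k/(k-1)!$. The expected count at support size $k$ is hence at most
$$m^{o(1)}\frac{C^k}{(k!)^2}\sup_x\mathbb E\Big[1_{\text{regular, type in }\mathcal R}\ m^k\,\Phi(T)^{m-k}e^{-T^2(k-1/q)/2}\Big].\tag{8}$$
For $k=1$ this bound holds directly.

*Integration.* Put $t=T_+/\ell$ and $Y=m(1-\Phi(T))$. Then $\Phi(T)^{m-k}\le e^{k-Y}$. If $t\le1$, then $Y\ge cm^{1-t^2}/\ell$, and we use $e^{-Y/2}\le k!(2/Y)^k$. For every $t$, the integrand in (8) is consequently at most
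$$k!\,(C\ell)^k\cdot e^{-Y/2}\,m^{t^2/q-k(t^2-1)_+}.$$
Since $z$ is independent of $y$, the vector $\sigma$ has density $\frac{\ell^2}{2\pi q}m^{-|\sigma|^2/q}$. We integrate the expression after the dot in three ranges.

- If $|\sigma|>2$, the expression is at most $m^{1/q}$, because $k\ge1/q$. This range has probability $m^{-4/q}$ and contributes at most $m^{-3}$.
- If $|\sigma|\le2$ and $\tau\ge1-\eta$, then by (5), replacing $t$ by $\tau_+$ in the exponent costs $m^{O(k\sqrt\varepsilon)}\le2^k$. The contribution is at most $C^k\ell^2m^{\Lambda^*}$.
- If $|\sigma|\le2$ and $\tau<1-\eta$, then $Y/2\ge m^{\eta/2}$. The same replacement and (6) bound the contribution by $C^k\ell^2m^{2\beta}\exp(-m^{\eta/2})$.

Finally, $\sum_k(C\ell)^k/k!\le e^{C\ell}=m^{o(1)}$. Summing (8) and applying Markov's inequality completes the proof. □

## 5 Local Maxima with Independent Payoffs

### Number of Local Maxima

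An expected count can be dominated by rare games. We now construct enough local maxima to show that the bound from (6) gives the typical exponent.

**Proposition 6.** *Let $\rho=0$. For each fixed $k$, w.h.p. the number of local maxima with support size $k$ is $m^{\Gamma(1/k)+o(1)}$. The total number of local maxima is w.h.p. $m^{2\lambda^2+o(1)}$.*

*Proof.* Both upper bounds follow from Proposition 5, inequality (6) and the monotonicity of $\Gamma$. Since $\Gamma(1/k)\to2\lambda^2$, it remains to prove the lower bound for fixed $k$.

Write $a=a(1/k)$ and $b=b(1/k)$. Fix $\kappa\in(\sqrt{a/b},1)$ and define $c_0>0$ by $\kappa\sqrt{b/a}=1+2c_0$. Let $\eta>0$ be sufficiently small in terms of $k$ and $\kappa$.

*Candidate supports.* Condition on a matrix $B$ that satisfies (3), has entries $O(\ell)$, and has $|B_i|\le2\sqrt n$ for all $i$. These properties hold w.h.p. For each set $S$ of $k$ actions define
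$$v_S=\frac{u(x_S)}{|u(x_S)|},\qquad h_i=\ell\Big(\kappa v_S-\eta\frac{B_i}{\sqrt n}\Big)\quad(i\in S).$$
The vectors $\sqrt n\,p(x)$ and $\sqrt n\,u(x)$, for $x\in\Delta_S$, have bounded norm and are $e^{O(\ell)}$-Lipschitz in $x$. By Dudley's inequality, their largest absolute inner product with a standard Gaussian vector has expectation $O(\sqrt\ell)$.

Let $\mathcal E_S$ be the event that, for every $i\in S$, all inner products of $A_i-h_i$ with these vectors are at most $\ell^{2/3}$ in absolute value. It is the translate by $h=(h_i)$ of a symmetric set of Gaussian measure at least $1/2$. Translation multiplies the measure of a symmetric set by at least $e^{-|h|^2/2}$, as pairing opposite points shows. Hence
$$\Pr(\mathcal E_S\mid B)\ge\tfrac12m^{-k(\kappa+2\eta)^2}.$$

The event $\mathcal E_S$ implies the event $\mathcal Z_S$ that $A_i\cdot v_S\ge(\kappa-3\eta)\ell$ for all $i\in S$. Independence of the rows gives
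$$\Pr(\mathcal E_S\cap\mathcal E_{S'}\mid B)\le m^{-|S\cup S'|(\kappa-3\eta)^2}.$$
Events on disjoint sets are conditionally independent. The number $N$ of sets satisfying $\mathcal E_S$ therefore has
$$\mathbb E[N\mid B]\ge cm^{k(1-(\kappa+2\eta)^2)},\qquad \operatorname{Var}(N\mid B)\le Cm^{(2k-1)(1-(\kappa-3\eta)^2)}.$$
Since $\kappa<1$ and $\eta$ is small, Chebyshev's inequality gives, w.h.p.,
$$N\ge \tfrac c2\, m^{k(1-(\kappa+2\eta)^2)}.\tag{9}$$

*A maximum inside each candidate face.* Every $x\in\Delta_S$ has $x\cdot x_S=1/k$. On $\mathcal E_S$, estimates (3) thus give, uniformly on $\Delta_S$,
$$\begin{aligned}\sqrt nF/\ell&=\kappa e^{\beta/(2k)}a/\sqrt b-\eta\lambda|x|^2+o(1),\\ \sqrt n\mu/\ell&=\kappa e^{\beta/(2k)}\sqrt b-2\eta\lambda|x|^2+o(1).\end{aligned}$$
Let $\hat x_S$ maximize $F$ on $\Delta_S$, chosen measurably from the rows in $S$. The first line shows that $\hat x_S=x_S+o(1)$, so its support is $S$. The second line and (4) give $T(\hat x_S)\ge(1+c_0)\ell$.

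*Actions outside the face.* Now remove the conditioning on $B$. Call $S$ *blocked* if $\mathcal Z_S$ holds, $T(\hat x_S)\ge(1+c_0)\ell$, and $\partial_iF(\hat x_S)\ge\mu(\hat x_S)$ for some $i\notin S$. Given the rows in $S$, each such derivative is $N(0,s^2)$. The expected number of blocked sets is thus at most
$$m^{k(1-(\kappa-3\eta)^2)}\cdot m^{1-(1+c_0)^2},$$
which is negligible compared with (9) for small $\eta$.

For an unblocked candidate, all derivatives outside $S$ are strictly smaller than those in $S$. Near $\hat x_S$, moving weight into $S$ therefore increases $F$. Since $\hat x_S$ maximizes $F$ on $\Delta_S$, it is a local maximum on $\Delta$. Letting $\eta\to0$ and then $\kappa^2\to a/b$ gives the exponent $k(1-a/b)=\Gamma(1/k)$. □

### Solution Quality

**Proposition 7.** *Let $\rho=0$. W.h.p. the QSE is unique and pure, and its value is*
$$\big(e^{\lambda^2/2}+o(1)\big)\sqrt{2\ln m/n}.$$
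*All but a vanishing fraction of the local maxima have value $(1+o(1))\sqrt{2\ln m/n}$.*

*Proof.* Given $B$, the variables $\sqrt nF(e_i)$ are independent centered Gaussians. Their variances are $e^\beta+o(1)$ by (3). Their maximum is almost surely attained once, and w.h.p. it equals $(e^{\beta/2}+o(1))\ell$.

By (5), for any fixed $\eta>0$, a mixed QSE would have a type with
$$k\ge2,\qquad \sigma_1\ge(1-\eta)e^{\beta(1-q)/2}.\tag{10}$$
For $k\ge2$ and $kq\ge1$,
$$\begin{aligned}q\Lambda&=\min(\tau^2,1)-|\sigma|^2-(kq-1)(\tau^2-1)_+\\&\le1-|\sigma|^2-(2q-1)_+(\tau^2-1)_+ .\end{aligned}$$
Under (10) with $\eta=0$, the last expression is negative. This is immediate unless $q=1$ and $\sigma=(1,0)$, where it equals $-\beta$. By compactness of $\{0\le q\le1,\ |\sigma|\le2\}$, it is at most $-c$ under (10) for small $\eta$. Hence $\Lambda\le-c$, and Proposition 5 excludes a mixed QSE.

For the second claim, fix a small $\eta>0$. At most $m^{\Gamma(\eta^2)+o(1)}$ local maxima have $q\ge\eta^2$, a vanishing fraction by Proposition 6. Now let $q<\eta^2$ and $|\sigma|\le2$. Then $\tau=\sigma_1+O(\eta)$, so $\tau\ge1-\eta$ forces $\sigma_1\ge1-C\eta$. If $\sigma_1>1+\eta$, then $q\Lambda\le1-|\sigma|^2<-2\eta$. By Proposition 5, all remaining local maxima have $\sigma_1=1+O(\eta)$. The claim follows from (5). □

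Note that $\sqrt{2\ln m/n}$ is asymptotically the leader's optimal value against a uniformly random follower. To first order, a typical local maximum gains nothing from the follower's responsiveness.

## 6 Restarts of Gradient Ascent

Many local maxima do not by themselves make a problem hard, since their basins could be small. We therefore bound the cost of the search directly. A *first-order algorithm* adaptively chooses points $x\in\mathbb R^m$, receives $F(x)$ and $\nabla F(x)$, and finally names an action. It may use randomization, any step rule and any number of restarts. The proof uses Gaussian conditioning on adaptive matrix–vector queries, as in the lower bounds of Simchowitz *et al.* [2018].

**Proposition 8.** *Let $\rho=0$, $\theta=1-e^{-\lambda^2}$, and fix $\eta>0$. Some first-order algorithm identifies the QSE w.h.p. with $m^{\theta+\eta}$ queries. Every first-order algorithm making at most $m^{-\eta}\min(n,m^\theta)$ queries identifies it with probability $o(1)$, even if it knows $B$.*

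*Proof.* Put $d_i=\sqrt n\,p(e_i)-\mathbf 1/\sqrt n$, $\hat d_i=d_i/|d_i|$ and $W_i=A_i\cdot\hat d_i$. Then $d_i\perp\mathbf 1$, $|d_i|^2=e^\beta-1+o(1)$, and
$$\sqrt nF(e_i)=r_i+|d_i|W_i .$$
The pairs $(r_i,W_i)$ are standard Gaussian, so w.h.p. they all have norm at most $(1+o(1))\ell$. By Proposition 7, the QSE action $i^*$ nearly attains equality in Cauchy–Schwarz. Hence
$$r_{i^*}=(e^{-\beta/2}+o(1))\ell,\qquad W_{i^*}=(\sqrt\theta+o(1))\ell.\tag{11}$$

We may assume that $\eta$ is small. For the upper bound, query $x=0$ to learn $r$. Then query every $e_i$ with $r_i\ge(e^{-\beta/2}-\eta/3)\ell$ and name the best. W.h.p. this takes at most $m^{\theta+\eta}$ queries and finds $i^*$.

For the lower bound, fix the algorithm's random choices and reveal $B$ and $r$. Answer a query $x$ by $A^Tx$ and $Ap(x)$, which determine $F$ and $\nabla F$. Append a query at the named action, and let $t\le2m^{-\eta}\min(n,m^\theta)$ be the total budget.

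The rows of $A^\circ=A-r\mathbf 1^T/\sqrt n$ are standard Gaussians in $\mathbf 1^\perp$, independent of $(B,r)$. The first $l$ answers reveal exactly the projection of $A^\circ$ onto
$$\mathcal L_l=U_l\otimes\mathbf 1^\perp+\mathbb R^m\otimes V_l .$$
Here $U_l$ is spanned by the queries, and $V_l$ by the projections of their responses $p(x)$ onto $\mathbf 1^\perp$. The space $\mathcal L_l$ is determined before the $l$-th answer. By induction, the component of $A^\circ$ orthogonal to $\mathcal L_l$ remains conditionally standard Gaussian.

Fix a small $\gamma>0$. Say that action $i$ is *exposed* at the first step $l$ at which the projection of $e_i\hat d_i^T$ onto $\mathcal L_l$ has squared norm above $\gamma$. The named action is always exposed.

*Few actions are exposed.* That squared norm is at most $|P_{U_t}e_i|^2+|P_{V_t}\hat d_i|^2$, where $P$ denotes orthogonal projection. The first term exceeds $\gamma/2$ for at most $2t/\gamma$ actions.

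For the second term, let $D_I$ be the matrix with rows $\hat d_i$, $i\in I$. We claim that w.h.p. $\|D_I\|\le m^{o(1)}$ for all $|I|\le n$. Each $\hat d_i$ is the projection of $(e^{\lambda B_{ij}})_j$ onto $\mathbf 1^\perp$, multiplied by a scalar at most $e^{O(\ell)}/\sqrt n$. Clip $B_{ij}$ as in Proposition 2 and subtract the common mean, which leaves this projection unchanged w.h.p. The resulting entries are independent, centered and bounded by $e^{O(\ell)}$. Hoeffding's inequality, nets, and a union bound over at most $(m+1)^n$ sets $I$ bound all these submatrices by $e^{O(\ell)}\sqrt n$ in operator norm. This proves the claim, and we condition on such a $B$.

If $|I|\le n$ and the second term exceeds $\gamma/2$ throughout $I$, then
$$|I|\gamma/2\le\|D_IP_{V_t}\|_F^2\le t\,m^{o(1)}=o(n).$$
In particular $|I|=n$ is impossible. Altogether, at most $m^{\theta-\eta+o(1)}$ actions are exposed.

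*No exposed action is optimal.* Let $\overline W_i$ be the conditional mean of $W_i$ just before exposure, or at the end if $i$ is never exposed. It is the final value of a martingale with conditionally Gaussian increments whose variances sum to at most $\gamma$. Thus $\Pr(\overline W_i>2\sqrt\gamma\,\ell)\le m^{-4}$.

Given the history just before exposure, $W_i-\overline W_i$ is a centered Gaussian of variance at most one. The expected number of exposed actions with $W_i-\overline W_i>(\sqrt\theta-3\sqrt\gamma)\ell$ is therefore at most
$$m^{\theta-\eta-(\sqrt\theta-3\sqrt\gamma)^2+o(1)},$$
which tends to zero for small $\gamma$. W.h.p. every exposed action has $W_i\le(\sqrt\theta-\sqrt\gamma)\ell$. By (11), $i^*$ is not exposed. □

The two bounds match whenever $n\ge m^\theta$, and in particular in square games. The lower bound also covers gradient ascent on the Dinkelbach subproblem $\sum_j(z_j-\nu)e^{\lambda y_j}$, for any levels $\nu$, because the stronger answers determine its value and gradient.

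With direct access to the matrices, evaluating all pure strategies takes $O(mn)$ arithmetic operations and exponentials. This is the order of a single gradient evaluation, and by Proposition 7 it finds the exact QSE w.h.p.

## 7 Conclusion

In large Gaussian games with a fixed logit parameter and polynomially related dimensions, the criterion has one, $m^{2\lambda^2+o(1)}$ or $m$ local maxima, according to whether the payoff correlation is negative, zero or positive. Games with independent payoffs require polynomially many gradient evaluations, yet a scan of the pure strategies solves them. That scan is therefore a useful baseline for experiments on random games.

Our results are asymptotic, and we report no experiments. They do not cover other quantal functions or the uniform, linearly dependent games in the main experiments of Černý *et al.* [2020], and they do not address those authors' worst-case conjecture.

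## References

[Auffinger and Ben Arous, 2013] A. Auffinger and G. Ben Arous. Complexity of random smooth functions on the high-dimensional sphere. *Annals of Probability*, 41(6), 2013.

[Blum *et al.*, 1998] L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer, 1998.

[Černý *et al.*, 2020] J. Černý, V. Lisý, B. Bošanský, and B. An. Dinkelbach-type algorithm for computing quantal Stackelberg equilibrium. In *IJCAI*, pages 246–253, 2020.

[Chen, 2026] X. Chen. Singleton optimality in standard quadratic programs with the GOE. arXiv:2605.18620, 2026.

[Chen and Pittel, 2021] X. Chen and B. Pittel. On sparsity of the solution to a random quadratic optimization problem. *Mathematical Programming*, 186, 2021.

[Kingman, 1988] J. F. C. Kingman. Typical polymorphisms maintained by selection at a single locus. *Journal of Applied Probability*, 25A, 1988.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

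[McKelvey and Palfrey, 1995] R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1):6–38, 1995.

[McLennan and Berg, 2005] A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior*, 51(2), 2005.

[Mei *et al.*, 2018] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A), 2018.

[Milec *et al.*, 2021] D. Milec, J. Černý, V. Lisý, and B. An. Complexity and algorithms for exploiting quantal opponents in large two-player games. In *AAAI*, 2021.

[Pittel, 2018] B. Pittel. On random quadratic forms: supports of potential local maxima. *Journal of Applied Probability*, 55(4), 2018.

[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

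[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Yang *et al.*, 2012] R. Yang, F. Ordóñez, and M. Tambe. Computing optimal strategy against quantal response in security games. In *AAMAS*, pages 847–854, 2012.
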